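\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{notation}{Notation}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Cl}{\mathscr{C}}
\newcommand{\Lap}{\mathcal{L}}
\newcommand{\ip}[2]{\left\langle #1,\,#2\right\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{A contraction criterion for cluster synchronization:\\
A short proof by pairwise differences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nonlinear systems that are diffusively coupled can synchronize in groups even
when the groups have different dynamics. For undirected networks that satisfy
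the cluster-input-equivalence condition, Aminzare, Dey, Davison and Leonard
bounded the rate of this synchronization in terms of the Jacobians of the nodes
and the algebraic connectivities within and between clusters, using a weighted
Euclidean norm compatible with the diffusion matrix. We give a short,
self-contained proof of their theorem, with the same rate and no additional
hypothesis. The derivative of the squared distance to the synchronization
manifold is written exactly as a sum over pairs of nodes minus a sum of
diffusion terms, and the hypotheses bound every term separately. The only tools
are the spectral theorem and the one-variable mean value theorem. For undirected
networks, the argument also determines which constants can replace the algebraic
connectivities if the estimate is to hold for all node dynamics.
\end{abstract}

\section{Introduction}

Coupled oscillators tend to adopt a common rhythm, whether they are neurons,
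heart cells, lasers or clocks \cite{PRK}. When the units of a network are not
all alike, agreement is often confined to groups: the members of each group
approach one another, while different groups follow different trajectories. This
behavior is known as cluster synchronization \cite{Belykh08,LLC,Schaub}.

Contraction theory gives global conditions for synchronization in terms of
logarithmic norms of Jacobians \cite{LS,Soderlind}. For identical nodes with
diffusive coupling, such conditions appear in \cite{Arcak,AS}. Aminzare, Dey,
Davison and Leonard \cite[Theorem~1]{ADDL} extended the weighted Euclidean
condition of \cite{Arcak} to undirected networks of heterogeneous nodes that
satisfy the cluster-input-equivalence condition. In their criterion, each
cluster benefits from the sum of its own algebraic connectivity and that of the
graph of edges between clusters.

The proof in \cite{ADDL} compares every node with the average of its cluster and
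cancels the terms created by this comparison. It then takes a Cholesky factor of
the symmetrized, weighted diffusion matrix and moves it through Kronecker
products. This allows the Courant--Fischer theorem to be applied, once inside
the clusters and once between them. An earlier criterion of Lu, Liu and Chen
\cite[Theorem~1]{LLC}, which has one coupling threshold for all clusters, is
also proved by comparison with averages and factorization of the diffusion
matrix. A different starting point is a general theorem on contraction to an
invariant subspace, such as \cite[Theorem~3]{PS} or \cite[Theorem~13]{JCB}. On
that route the projected Jacobian of the network must still be bounded, so the
estimate of the coupling remains to be done.

Our main contribution is a simpler proof of the theorem of \cite{ADDL}. We
observe that two $N\times N$ matrices, both determined by the graph and its
partition, are explicit sums of matrices of the form $aa^T$. Substituting these
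sums into the derivative of the squared distance to the synchronization manifold
gives one identity, from which the theorem is read off term by term. No equation
is derived for the deviations from the averages, and the vector field is not
compared with its value on the manifold. There is no Cholesky factor, Kronecker
product or minimax principle, and edges within and between clusters are handled
together. As a by-product, we show that the estimate holds for all node dynamics
on a given undirected graph exactly when it holds for one scalar linear network.

Several ingredients are borrowed. The quantity that we differentiate and the
splitting of the Laplacian are those of \cite{ADDL}. For complete
synchronization, Wu and Chua \cite{WC} used Lyapunov functions built from
pairwise differences, moved part of the coupling into the node dynamics, and
imposed a semidefiniteness condition on what remains; see also \cite{BBH}. We
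follow that strategy. The commutation property in Lemma~\ref{lem:commute} is
known \cite{Schaub}. Our part is to combine these ideas, through the expansion
in Lemma~\ref{lem:squares}, into a direct proof of the full theorem.

Section~\ref{sec:review} fixes the setting, and Section~\ref{sec:main} contains
the theorem and its complete proof. The reduction to a scalar network is in
Section~\ref{sec:reduction}. Section~\ref{sec:FN} illustrates the results with
FitzHugh--Nagumo oscillators.

\section{Contraction Theory: Notation and Setting}
\label{sec:review}

We begin with the norm and the network model.

\begin{definition}[Logarithmic norm \cite{Soderlind}]
Given a norm $\|\cdot\|$ on $\R^n$, the logarithmic norm of $A\in\R^{n\times n}$
is
\[
\lim_{h\to0^+}\ \sup_{\|v\|=1}\frac{\|v+hAv\|-1}{h}.
\]
\end{definition}

\begin{notation}
Let $P\in\R^{n\times n}$ be symmetric and positive definite. For two matrices
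$Y,Z$ of the same size with $n$ rows, we write
\[
\ip{Y}{Z}:=\tr\left(Y^TP^2Z\right),\qquad \|Y\|^2:=\ip{Y}{Y}.
\]
For a vector, $\|v\|=\|Pv\|_2$ is the $P$-weighted $L^2$ norm, and $\mu_{2,P}$
denotes its logarithmic norm. For a matrix with columns $Y^i$, we have
$\|Y\|^2=\sum_i\|PY^i\|_2^2$.
\end{notation}

Since $\|v+hAv\|=1+h\ip{v}{Av}+O(h^2)$ uniformly on the unit sphere,
\begin{equation}\label{eq:lognorm}
\mu_{2,P}[A]=\max_{\|v\|=1}\ip{v}{Av}.
\end{equation}
Since the trace is cyclic, for $Y,Z\in\R^{n\times N}$ and $a\in\R^N$,
\begin{equation}\label{eq:rule}
\ip{Y}{Zaa^T}=\ip{Ya}{Za}.
\end{equation}

Let $\mathcal G$ be an undirected graph on $\{1,\dots,N\}$ with weights
$\gamma^{ij}=\gamma^{ji}\ge0$, where a zero weight means that there is no edge.
Its Laplacian $\Lap$ is the symmetric matrix given by
$(\Lap z)_i=\sum_j\gamma^{ij}(z_i-z_j)$. The smallest eigenvalue of a Laplacian
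is $0$, with a constant eigenvector. The second smallest, counted with
multiplicity, is the \emph{algebraic connectivity}.

The network is
\begin{equation}\label{eq:network}
\dot X^i=F^i(X^i,t)+\sum_{j=1}^N\gamma^{ij}D\left(X^j-X^i\right),
\qquad i=1,\dots,N.
\end{equation}
Here $V\subset\R^n$ is convex, and each $F^i\colon V\times[0,\infty)\to\R^n$ is
continuous and is differentiable in its first argument, with Jacobian $J_{F^i}$.
The diffusion matrix $D$ is diagonal with nonnegative entries. We take the states
$X^i$ as the \emph{columns} of an $n\times N$ matrix $X$, and the vectors
$F^i(X^i,t)$ as the columns of $\mathcal F$. Equation~\eqref{eq:network} then
reads
\begin{equation}\label{eq:matrix}
\dot X=\mathcal F-DX\Lap .
\end{equation}

\begin{definition}[Cluster synchronization manifold]
Let $\Cl_1,\dots,\Cl_K$ be a partition of the nodes into clusters of sizes
$c_1,\dots,c_K\ge2$. The manifold $\mathscr S_K$ consists of all
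$X\in\R^{n\times N}$ such that $X^i=X^j$ whenever $i$ and $j$ lie in the same
cluster.
\end{definition}

We write $\bar X\in\mathscr S_K$ for the matrix obtained by replacing each column
of $X$ with the average over its cluster. Then $X-\bar X=X\Pi$, where $\Pi$ is
the orthogonal projection of $\R^N$ whose kernel consists of the vectors that are
constant on every cluster. The matrix $\Pi$ is block diagonal, with blocks
$I-\frac1{c_r}\mathbf 1\mathbf 1^T$. Comparing entries gives
\begin{equation}\label{eq:pairs}
\Pi=\sum_{r=1}^K\frac1{c_r}\sum_{\{i,j\}\subset\Cl_r}(e_i-e_j)(e_i-e_j)^T,
\end{equation}
where the $e_i$ are the standard basis vectors and the inner sum runs over
unordered pairs.

\section{Main Result: A Short Proof of Cluster Synchronization}
\label{sec:main}

In this section we state and prove the criterion of \cite{ADDL}.

\begin{assumption}\label{ass}
The network~\eqref{eq:network} and the partition have the following properties.
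\begin{enumerate}
\item All nodes of $\Cl_r$ have the same intrinsic dynamics, denoted by
$F_{\Cl_r}$.
\item (Cluster-input-equivalence \cite{Belykh08,ADDL}.) For $r\ne s$, the sum
$\eta_{rs}:=\sum_{k\in\Cl_s}\gamma^{ik}$ is the same for all $i\in\Cl_r$.
\end{enumerate}
\end{assumption}

\begin{lemma}\label{lem:commute}
Under cluster-input-equivalence, $\Lap$ commutes with $\Pi$.
\end{lemma}

\begin{proof}
If $z$ has the value $\zeta_s$ on $\Cl_s$ for each $s$, then $\Lap z$ has the
value $\sum_{s\ne r}\eta_{rs}(\zeta_r-\zeta_s)$ on $\Cl_r$. Thus $\Lap$ preserves
$\ker\Pi$. Being symmetric, it also preserves the orthogonal complement, which is
the range of $\Pi$.
\end{proof}

Let $\Lap_{\Cl_r}$ be the Laplacian of the subgraph induced by $\Cl_r$. Let
$\bar\Lap$ be the Laplacian of the graph on all $N$ nodes that keeps only the
edges between clusters. With the nodes numbered cluster by cluster,
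\begin{equation}\label{eq:split}
\Lap=\diag\left(\Lap_{\Cl_1},\dots,\Lap_{\Cl_K}\right)+\bar\Lap .
\end{equation}
Denote the algebraic connectivities of these graphs by $\lambda^{(2)}_{\Cl_r}$
and $\bar\lambda^{(2)}$, and put
\begin{equation}\label{eq:lambda}
\lambda_r:=\lambda^{(2)}_{\Cl_r}+\bar\lambda^{(2)}.
\end{equation}
None of the graphs has to be connected. In particular, $\bar\lambda^{(2)}=0$ when
$K=1$. Let $\Lambda$ be the $N\times N$ diagonal matrix with
$\Lambda_{ii}=\lambda_r$ for $i\in\Cl_r$.

\begin{theorem}[Theorem 1, \cite{ADDL}]\label{thm:main}
Let Assumption~\ref{ass} hold, and let $P$ be a symmetric positive definite
matrix for which $P^2D+DP^2$ is positive semidefinite. Suppose that
\begin{equation}\label{eq:mu}
\mu:=\max_{1\le r\le K}\ \sup_{(x,t)\in V\times[0,\infty)}
\mu_{2,P}\left[J_{F_{\Cl_r}}(x,t)-\lambda_rD\right]
\end{equation}
is finite. Then every solution $X$ of Equation~\eqref{eq:network} whose columns
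stay in $V$ satisfies
\begin{equation}\label{eq:estimate}
\|X(t)-\bar X(t)\|\le e^{\mu t}\,\|X(0)-\bar X(0)\|
\end{equation}
at each $t\ge0$ where it is defined. If $\mu<0$ and the solution is defined for
all $t\ge0$, then $X^i(t)-X^j(t)\to0$ as $t\to\infty$ for any two nodes $i,j$ of
the same cluster.
\end{theorem}

\begin{remark}
For $\mu=+\infty$ there is nothing to estimate. Inequality~\eqref{eq:estimate} is
the one established by the proof in \cite{ADDL}. The statement printed there has
$P^2$ in place of $P$ inside the norm and leaves $\bar X$ unspecified. We deduce
that form too, in Remark~\ref{rem:norm}.
\end{remark}

The graph enters the proof only through the following lemma.

\begin{lemma}\label{lem:squares}
Under cluster-input-equivalence, there are finitely many vectors $a_k\in\R^N$
such that
\begin{equation}\label{eq:squares}
(\Lap-\Lambda)\Pi=\sum_k a_ka_k^T .
\end{equation}
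\end{lemma}

\begin{proof}
A Laplacian $M$ with eigenvalues $0=\nu_1\le\nu_2\le\cdots$ has an orthonormal
eigenbasis $u_1,u_2,\dots$ with $u_1$ constant, and
\[
M-\nu_2I=\sum_k(\nu_k-\nu_2)\,u_ku_k^T .
\]
Only the constant vector can have a negative coefficient. Add these expansions
for $\Lap_{\Cl_1},\dots,\Lap_{\Cl_K}$ and $\bar\Lap$, extending eigenvectors by
zero to $\R^N$. By \eqref{eq:split} and \eqref{eq:lambda}, the result has the form
$\Lap-\Lambda=\sum_k\sigma_ku_ku_k^T$, where $\Pi u_k=0$ whenever $\sigma_k<0$.
The projection $\Pi$ commutes with $\Lambda$, which is scalar on each block, and
with $\Lap$, by Lemma~\ref{lem:commute}. Hence
\[
(\Lap-\Lambda)\Pi=\Pi(\Lap-\Lambda)\Pi
=\sum_{k:\,\sigma_k\ge0}\sigma_k\,(\Pi u_k)(\Pi u_k)^T ,
\]
and we take $a_k=\sqrt{\sigma_k}\,\Pi u_k$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
By \eqref{eq:rule} and \eqref{eq:pairs},
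\begin{equation}\label{eq:Phi}
\Phi:=\|X-\bar X\|^2=\ip{X}{X\Pi}
=\sum_{r=1}^K\frac1{c_r}\sum_{\{i,j\}\subset\Cl_r}\|X^i-X^j\|^2 .
\end{equation}
Put $H_r(x,t):=F_{\Cl_r}(x,t)-\lambda_rDx$, and let $\mathcal H$ have the columns
$H_r(X^i,t)$, $i\in\Cl_r$. Equation~\eqref{eq:matrix} becomes
$\dot X=\mathcal H-DX(\Lap-\Lambda)$. Since $\Pi$ is symmetric,
$\frac12\dot\Phi=\langle X,\dot X\Pi\rangle$. Substituting \eqref{eq:pairs} and
\eqref{eq:squares} and using \eqref{eq:rule}, we obtain
\begin{equation}\label{eq:identity}
\begin{aligned}
\tfrac12\dot\Phi
&=\ip{X}{\mathcal H\Pi}-\ip{X}{DX(\Lap-\Lambda)\Pi}\\
&=\sum_{r=1}^K\frac1{c_r}\sum_{\{i,j\}\subset\Cl_r}
\ip{X^i-X^j}{H_r(X^i,t)-H_r(X^j,t)}\;-\;\sum_k\ip{Xa_k}{DXa_k}.
\end{aligned}
\end{equation}
Every term of the last sum is nonnegative, because
$\ip{v}{Dv}=\frac12v^T(P^2D+DP^2)v\ge0$ for all $v\in\R^n$. For a term of the
first sum, put $v=X^i-X^j$ and apply the mean value theorem to
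$s\mapsto\ip{v}{H_r(X^j+sv,t)}$ on $[0,1]$. As $V$ is convex, there is
$\xi\in V$ with
\[
\ip{v}{H_r(X^i,t)-H_r(X^j,t)}
=\ip{v}{\big(J_{F_{\Cl_r}}(\xi,t)-\lambda_rD\big)v}\le\mu\|v\|^2,
\]
by \eqref{eq:lognorm} and \eqref{eq:mu}. Comparison with \eqref{eq:Phi} gives
$\dot\Phi\le2\mu\Phi$. So $e^{-2\mu t}\Phi(t)$ is nonincreasing, which proves
\eqref{eq:estimate}. If $\mu<0$, then $\Phi\to0$, and so does every term of
\eqref{eq:Phi}.
\end{proof}

\begin{remark}[The weight in the norm]\label{rem:norm}
The 2017 arXiv text of \cite{ADDL} states its inequality in the norm
$\|Y\|_*:=\big(\sum_i\|P^2Y^i\|_2^2\big)^{1/2}$, for some comparison curve. This
follows from Theorem~\ref{thm:main}. Let $\kappa$ be the ratio of the largest to
the smallest eigenvalue of $P$. Then \eqref{eq:estimate} gives
\[
\|X(t)-\bar X(t)\|_*\le Ce^{\mu t},\qquad C:=\kappa\,\|X(0)-\bar X(0)\|_* .
\]
Choose $E\in\mathscr S_K$ with $\|E\|_*=1$. Since $E\Pi=0$, it is orthogonal to
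$X-\bar X=X\Pi$ in the inner product of $\|\cdot\|_*$. The curve
\[
\tilde X(t):=\bar X(t)+\left(C^2e^{2\mu t}-\|X(t)-\bar X(t)\|_*^2\right)^{1/2}E
\]
therefore lies in $\mathscr S_K$ and satisfies
$\|X(t)-\tilde X(t)\|_*=Ce^{\mu t}=e^{\mu t}\|X(0)-\tilde X(0)\|_*$, as required.

If the comparison curve is to be the cluster average, the factor $\kappa$ cannot
be dropped. Take one cluster of two nodes, with $\gamma^{12}=\frac12$, $D=I_2$,
$P=\diag(1,2)$ and $F(x)=x+Ax$, where
$A=\left(\begin{smallmatrix}0&-4\\1&0\end{smallmatrix}\right)$. Then
$\lambda_1=1$ and $P^2A$ is skew-symmetric, so $\mu=0$. The difference
$v=X^1-X^2$ obeys $\dot v=Av$. Along the solution $v(t)=(2\cos2t,\ \sin2t)^T$,
the quantity $\|P^2v\|_2$ doubles between $t=0$ and $t=\pi/4$. This is why we
state the theorem with the weight $P$.
\end{remark}

\section{Reduction to a Scalar Linear Network}
\label{sec:reduction}

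The proof used the values \eqref{eq:lambda} only to obtain \eqref{eq:squares}. We
now determine all the values that could be used in their place.

\begin{proposition}\label{prop:scalar}
Fix an undirected weighted graph and a partition into clusters, not assumed to be
cluster-input-equivalent. Let $\lambda_1,\dots,\lambda_K$ be any real numbers,
and form $\Lambda$ from them. The following are equivalent.
\begin{enumerate}
\item[(a)] Cluster-input-equivalence holds, and $v^T(\Lap-\Lambda)v\ge0$ for every
$v\in\R^N$ with $\Pi v=v$.
\item[(b)] Estimate~\eqref{eq:estimate}, with $\mu$ computed from these
$\lambda_r$, holds for all choices of $n$, $V$, $F_{\Cl_r}$, $D$, $P$ and of a
solution as in Theorem~\ref{thm:main}.
\item[(c)] Every solution of $\dot x=-(\Lap-\Lambda)x$ in $\R^N$ satisfies
$\|\Pi x(t)\|_2\le\|\Pi x(0)\|_2$ for $t\ge0$.
\end{enumerate}
\end{proposition}

\begin{proof}
Assume (a). By Lemma~\ref{lem:commute}, the matrix
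$(\Lap-\Lambda)\Pi=\Pi(\Lap-\Lambda)\Pi$ is symmetric and positive semidefinite.
It therefore has the form \eqref{eq:squares}, and the proof of
Theorem~\ref{thm:main} gives (b).

Statement (c) is the case $n=1$, $V=\R$, $D=P=1$, $F_{\Cl_r}(x,t)=\lambda_rx$ of
(b), for which $\mu=0$.

Assume (c). Differentiating $\|\Pi x(t)\|_2^2$ at $t=0$ gives
$x^T\Pi(\Lap-\Lambda)x\ge0$ for all $x$. Take $x=v+\tau z$, where $\Pi v=v$ and
$z$ is the indicator vector of $\Cl_s$. Since $\Pi z=0$ and $v^T\Lambda z=0$,
\[
v^T(\Lap-\Lambda)v+\tau\,v^T\Lap z\ge0\qquad\text{for all }\tau\in\R .
\]
Hence $v^T(\Lap-\Lambda)v\ge0$ and $v^T\Lap z=0$. The latter holds for every $v$
in the range of $\Pi$, so $\Lap z$ is constant on each cluster. For
$i\notin\Cl_s$ we have $(\Lap z)_i=-\sum_{k\in\Cl_s}\gamma^{ik}$, and (a) follows.
\end{proof}

A sufficient condition of the same kind as (a), with a single constant for all
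clusters, is given in \cite[Theorem~1]{LLC}. That paper also notes that equal
inputs are necessary for the invariance of $\mathscr S_K$.

\section{Application to FitzHugh--Nagumo oscillators}
\label{sec:FN}

As in \cite{ADDL}, let each node $i\in\Cl_r$ obey
\begin{equation}\label{eq:FN}
\begin{aligned}
\dot y^i&=y^i-\tfrac13(y^i)^3-a_{\Cl_r}-z^i+I_{\Cl_r}
+\gamma\sum_j\gamma^{ij}(y^j-y^i),\\
\dot z^i&=\epsilon\,(y^i-b_{\Cl_r}z^i).
\end{aligned}
\end{equation}
We take $\gamma,\epsilon,b_{\Cl_r}>0$, with $\epsilon$ common to all clusters.

\begin{proposition}\label{prop:FN}
Suppose that the graph, the partition and $\lambda_1,\dots,\lambda_K$ satisfy
condition (a) of Proposition~\ref{prop:scalar}, and that $\gamma\lambda_r>1$ for
all $r$. Then, along every solution of Equation~\eqref{eq:FN} on $[0,\infty)$,
the differences between nodes of the same cluster decay exponentially.
\end{proposition}

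\begin{proof}
Here $V=\R^2$ and $D=\diag(\gamma,0)$. For $P=\diag(1,\epsilon^{-1/2})$, the
matrix $P^2D+DP^2=\diag(2\gamma,0)$ is positive semidefinite, and
\[
\ip{v}{\big(J_{F_{\Cl_r}}-\lambda_rD\big)v}
=(1-y^2-\gamma\lambda_r)v_1^2-b_{\Cl_r}v_2^2,
\qquad \|v\|^2=v_1^2+v_2^2/\epsilon .
\]
Thus $\mu=\max_r\max\{1-\gamma\lambda_r,\,-\epsilon b_{\Cl_r}\}<0$, and
Proposition~\ref{prop:scalar}(b) applies.
\end{proof}

With the values \eqref{eq:lambda}, this is the threshold found in \cite{ADDL} for
a common $\epsilon$. Other values can do better.

\begin{example}
Arrange $K\ge4$ clusters of $c\ge2$ nodes in a row. Put no edges inside the
clusters, and join any two nodes in consecutive clusters by an edge of weight
$1$. Cluster-input-equivalence holds, and $\lambda^{(2)}_{\Cl_r}=0$. The vector
equal to $\cos\big(\pi(r-\frac12)/K\big)$ on $\Cl_r$ is an eigenvector of
$\bar\Lap=\Lap$ with the positive eigenvalue $2c\,(1-\cos(\pi/K))$, so
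$\bar\lambda^{(2)}\le c\pi^2/K^2$. With the values \eqref{eq:lambda},
Proposition~\ref{prop:FN} thus requires at least $\gamma>K^2/(c\pi^2)$.

On the other hand, if $\Pi v=v$, then the entries of $v$ at the neighbors of any
node sum to zero. Hence $(\Lap v)_i=d_iv_i$, where $d_i\ge c$ is the degree of
node $i$. Condition (a) holds with $\lambda_r=c$, so $\gamma>1/c$ suffices for
every $K$.
\end{example}

\section{Conclusion}

For undirected, cluster-input-equivalent networks, the criterion of \cite{ADDL}
follows from the single identity~\eqref{eq:identity}. The bound on the
logarithmic norm controls each term of its first sum, and the condition on
$P^2D+DP^2$ gives the sign of each term of its second sum. The graph is used only
to write $(\Lap-\Lambda)\Pi$ as a sum of matrices $aa^T$, and this property is
also necessary if the estimate is to hold for all node dynamics. The argument
depends on an inner product and does not address non-Euclidean norms.

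\end{document}
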